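# Elimination of Bad Local Minima and Divergence in Deep Learning with Complex Weights

Claude

*Autonomous unpublished manuscript*

## Abstract

We prove that letting the weights of a deep network be complex removes all bad local minima, with no over-parameterization beyond what is needed to fit generic labels. This holds for every architecture with holomorphic activations, every label vector, and almost every positive definite weighting of the squared loss. For polynomial and rational activations, we also remove the two remaining obstacles to training: degenerate saddles and escape to infinity. With a small weight decay toward a random point, gradient descent reaches nearly zero loss from almost every initialization. For polynomial networks and almost all real labels, a variant of the regularizer makes the result exact: gradient descent converges at an eventually geometric rate to a global minimum of the original loss. The depth is arbitrary, and the number of complex weights can equal the number of labels. The proofs rest on two general properties of holomorphic models. Under a random perturbation of the objective, their second-order stationary points cannot concentrate on small sets. For rational models, these points also stay bounded as the regularizer vanishes.

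## 1 Introduction

A central aim of optimization theory for deep learning is a guarantee that gradient descent fits the data whenever the network is able to. For networks with real weights, no such guarantee holds. Suboptimal local minima exist at arbitrarily large width (Ding et al., 2022; Zimmermann et al., 2026), and gradient trajectories can diverge (Kranz et al., 2025). General positive results require a wide network and a suitable initialization, and most of them keep the weights near their initial values.

Another approach is to modify the model. Liang et al. (2018) and Kawaguchi and Kaelbling (2020) showed that one exponential neuron per output unit removes every suboptimal local minimum. Kawaguchi and Kaelbling also found why this does not yield a training guarantee: a gradient method can send the added parameters to infinity while the original network remains suboptimal. Liang et al. (2019) excluded such divergence for particular architectures with more neurons than samples. A small modification that makes gradient descent succeed on general architectures, without that much over-parameterization, has been missing.

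In this paper, we show that passing to complex weights provides such a modification. It doubles the number of real parameters. We combine it with a small regularizer and an arbitrarily small random perturbation of the squared loss. The only condition on the size of the network is that its Jacobian on the training set has full row rank at one point. Any network that fits a set of real label vectors of positive measure meets this condition. For polynomial networks and almost all labels, we prove that every stationary point is then an exact global minimum or a strict saddle, that no trajectory diverges, and that almost every trajectory converges to a global minimum.

The proofs start from an elementary observation. At a local minimum of a holomorphic model, the Hessian is bounded *above* in terms of the Jacobian. Section 3 turns this bound into a volume estimate, which keeps local minima away from points where the Jacobian is singular. Section 4 turns it into a restriction on growth rates, which keeps them away from infinity. Our guarantees are qualitative: they give no polynomial bound on training time, and the weights they produce are complex.

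## 2 Elimination of local minima with complex weights

Section 2.1 defines the objectives. Section 2.2 states the results for arbitrary labels, and Section 2.3 the exact result for generic labels. Section 2.4 discusses the number of parameters and the scope of the results.

### 2.1 Problem description

Let $((x_i,y_i))_{i=1}^m$ be a training dataset with $d_y$-dimensional labels. Put $n=md_y$ and stack the labels into a vector $y$. For a network $f(x;\theta)$ with $p$ weights, define

$$F(\theta)=(f(x_i;\theta))_{i=1}^m,\qquad r(\theta)=F(\theta)-y,\qquad L(\theta)=\|r(\theta)\|^2 .$$

We let $\theta$ range over a set $\Theta\subseteq\mathbb C^p$. The resulting model is a real network with two channels per unit and tied weights. If $f$ fits real labels, then so does the real predictor $\operatorname{Re}f$.

We identify $\mathbb C^k$ with $\mathbb R^{2k}$ through $\langle u,v\rangle=\operatorname{Re}(u^*v)$. Gradients, Hessians, volumes and "almost every" refer to this real structure. We write $J(\theta)\in\mathbb C^{n\times p}$ for the complex Jacobian of $F$, and $\sigma_{\min}(J)=\min_{\|g\|=1}\|J^*g\|$.

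**Assumption 1.** *(Holomorphic network)* The set $\Theta$ is open and connected, and $F:\Theta\to\mathbb C^n$ is holomorphic.

**Assumption 2.** *(Ability to fit)* There is at least one $\theta\in\Theta$ at which $J(\theta)$ has rank $n$.

Assumption 1 allows any depth, weight sharing and skip connections. It covers polynomial, exponential, sine and GELU activations. It also covers tanh, sigmoid and softmax units once the parameters that hit a pole are removed from $\Theta$.

Given a real symmetric positive definite operator $\Sigma$ on $\mathbb R^{2n}$, let

$$L_\Sigma(\theta)=\langle r(\theta),\Sigma\, r(\theta)\rangle .$$

This loss has the same zeros as $L$. Our statements hold for almost every $\Sigma$, so $\Sigma$ can be drawn from an arbitrarily small neighborhood of the identity.

For the results on gradient descent, we need the network to be algebraic.

**Assumption 3.** *(Polynomial or rational network)* Either $F$ is polynomial and $\Theta=\mathbb C^p$, or $F$ is rational and holomorphic on $\Theta=\{q\ne0\}$ for a nonzero polynomial $q$.

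Set $b=0$ in the first case and $b=1/q$ in the second. Given an anchor $c\in\mathbb C^p$ and $\mu>0$, define

$$\xi(\theta)=(\theta-c,\;b(\theta)),\qquad P(\theta)=\|\xi(\theta)\|^2,\qquad E_\mu(\theta)=L_\Sigma(\theta)+\mu P(\theta).$$

For a polynomial network, this is weight decay toward $c$. In both cases, $P$ and $E_\mu$ have compact sublevel sets in $\Theta$.

A *second-order stationary point* has zero gradient and a positive semidefinite Hessian. Every local minimum is such a point. Any other stationary point is called a *strict saddle*. Gradient descent on a function $h$ means $\theta_{t+1}=\theta_t-\eta\nabla h(\theta_t)$ with a constant step size $\eta>0$.

### 2.2 Results for arbitrary datasets

The first result needs no regularizer. All three theorems of this section are proved in Section 5.

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $y\in\mathbb C^n$ be arbitrary. For almost every $\Sigma$, every local minimum $\theta$ of $L_\Sigma$ satisfies $L(\theta)=0$.*

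Theorem 1 leaves room for degenerate saddles and for descent to infinity. The next result excludes both.

**Theorem 2.** *Let Assumptions 2 and 3 hold, and let $y\in\mathbb C^n$ be arbitrary. For almost every $(c,\Sigma)$ and every $\epsilon>0$, there is $\mu_0>0$ such that the following statements hold for all $\mu\in(0,\mu_0)$:*

*(i) Every second-order stationary point $\theta$ of $E_\mu$ satisfies $L(\theta)\le\epsilon$.*

*(ii) For every compact $\Theta_0\subset\Theta$ and every sufficiently small step size, gradient descent on $E_\mu$ converges from every point of $\Theta_0$. From almost every point of $\Theta_0$, its limit satisfies $L\le\epsilon$.*

### 2.3 Result for generic datasets

Some label vectors can be approached but never attained, so the tolerance $\epsilon$ in Theorem 2 is necessary. For generic labels, we remove it by using the auxiliary objective

$$\tilde L(\theta)=L_\Sigma(\theta)\,\bigl(1+\lambda\|\theta-c\|^2\bigr),\qquad\lambda>0 .$$

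**Theorem 3.** *Let $F$ be polynomial on $\Theta=\mathbb C^p$, and let Assumption 2 hold. There is a proper algebraic subset $V\subset\mathbb C^n$ with the following property. For every $y\notin V$, almost every $(c,\Sigma)$, and every sufficiently small $\lambda$:*

*(i) Every stationary point of $\tilde L$ is either a strict saddle or a global minimum of $L$ with $L(\theta)=\tilde L(\theta)=0$.*

*(ii) For every compact $\Theta_0\subset\mathbb C^p$ and every sufficiently small step size, gradient descent on $\tilde L$ converges from every point of $\Theta_0$.*

*(iii) From almost every point of $\Theta_0$, the limit is a global minimum of $L$, and both the loss and the iterates converge at an eventually geometric rate.*

A proper algebraic subset of $\mathbb C^n$ meets $\mathbb R^n$ in a null set. Theorem 3 therefore applies to almost every *real* label vector.

### 2.4 Number of parameters and scope

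Assumption 2 is necessary for fitting generic labels. If it fails, Sard's theorem shows that the attainable labels form a null set, over either the real or the complex numbers.

The assumption can hold with $p=n$. Consider $f(x;\theta)=\sum_{j=1}^N(w_j^\top x+b_j)^k$ with $x\in\mathbb R^d$ and $k\ge5$. By the theorem of Alexander and Hirschowitz (1995), the derivatives of $f$ with respect to its weights, at a generic $\theta$, span a space of polynomials in $x$ of dimension

$$\min\Bigl\{N(d+1),\ \tbinom{d+k}{k}\Bigr\}.$$

If $m$ is at most this number, some $m\times m$ minor of $J(\theta)$ is a nonzero polynomial in the inputs. Hence, for $m\le\binom{d+k}{k}$ and almost all real inputs, all three theorems hold with $N=\lceil m/(d+1)\rceil$ neurons.

Assumption 3 includes deep networks with polynomial or rational activations, bilinear gates and linear attention. For integer inputs, it also includes exponential, sigmoid and tanh units in the first layer, parameterized by the exponentials of their weights.

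The results have three limitations. They do not cover ReLU, and for general transcendental activations they do not exclude divergence. They do not recover real weights, which may not exist: the model $f=\theta^2$ fits $y=-1$ only over $\mathbb C$. Finally, the thresholds on $\mu$, $\lambda$ and $\eta$ are not explicit.

## 3 A non-concentration principle beyond elimination of local minima

This section concerns a general loss, which need not be convex. Let Assumption 1 hold, and let $b$ be any holomorphic function on $\Theta$. Let $Z$ be an open subset of a Euclidean space, let $\ell:\mathbb C^n\times Z\to\mathbb R$ be $C^2$, and write $g(u,\zeta)=\nabla_u\ell(u,\zeta)$. Fix a compact set of outputs $U\subset\mathbb C^n$.

**Assumption 4.** *(Perturbable loss)* The derivative $D_\zeta g(u,\zeta)$ has real rank $2n$ for all $(u,\zeta)\in U\times Z$.

Our main example is $\zeta=\Sigma$ with $\ell(u,\Sigma)=\langle u-y,\Sigma(u-y)\rangle$. Here $g=2\Sigma(u-y)$, and Assumption 4 holds whenever $y\notin U$.

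Put

$$E(\theta)=\ell(F(\theta),\zeta)+\mu P(\theta),$$

and let $\mathcal S(c,\zeta,\mu)$ be the set of second-order stationary points $\theta$ of $E$ with $F(\theta)\in U$.

**Lemma 1.** *Let $\theta\in\mathcal S(c,\zeta,\mu)$ and $\Lambda\ge\|\nabla_u^2\ell(F(\theta),\zeta)\|$. For all $v\in\mathbb C^p$,*

$$0\le\nabla^2E(\theta)[v,v]\le2\Lambda\|Jv\|^2+4\mu\|D\xi\,v\|^2. \tag{1}$$

*Proof.* The chain rule gives

$$\nabla^2E[v,v]=\nabla_u^2\ell[Jv,Jv]+2\mu\|D\xi\,v\|^2+\langle g,D^2F[v,v]\rangle+2\mu\langle\xi,D^2\xi[v,v]\rangle .$$

Since $D^2F$ and $D^2\xi$ are complex bilinear, the last two terms change sign when $v$ is replaced by $iv$. Thus $\nabla^2E[v,v]+\nabla^2E[iv,iv]$ is at most the right side of (1). Both summands are nonnegative. ∎

The next theorem bounds the probability that a second-order stationary point falls in a prescribed set. The essential point is that the constant does not depend on $\mu$.

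**Theorem 4.** *(Non-concentration)* *Let Assumptions 1 and 4 hold. Let $K\subset\Theta$ and $B\subset\mathbb C^p\times Z$ be compact. There is a constant $C$ such that, for every $\mu\in(0,1]$ and every compact $S\subseteq K$,*

$$\operatorname{vol}\{(c,\zeta)\in B:\ \mathcal S(c,\zeta,\mu)\cap S\neq\emptyset\}\le C\operatorname{vol}(S). \tag{2}$$

*Proof.* Constants $C$ may change from line to line, but do not depend on $\mu$ or $S$. The equation $\nabla E(\theta)=0$ is equivalent to

$$c=\Gamma(\theta,\zeta):=\theta+Db(\theta)^*b(\theta)+\frac1{2\mu}J(\theta)^*g(F(\theta),\zeta). \tag{3}$$

The Hessian of $E$ does not depend on $c$, and $D_\theta\Gamma=\nabla^2E/(2\mu)$. The set in (2) is therefore the image of the compact set

$$A=\{(\theta,\zeta):\ \theta\in S,\ F(\theta)\in U,\ (\Gamma(\theta,\zeta),\zeta)\in B,\ D_\theta\Gamma\succeq0\}$$

under the $C^1$ map $(\theta,\zeta)\mapsto(\Gamma,\zeta)$. By the area formula, its volume is at most $\int_A\det D_\theta\Gamma\;d\zeta\,d\theta$.

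Fix $\theta\in S$ with $F(\theta)\in U$, and let $s_1^2,\dots,s_n^2$ be the eigenvalues of $JJ^*$, with $s_k\ge0$. We bound the integrand and the volume of the slice $A_\theta=\{\zeta:(\theta,\zeta)\in A\}$ separately.

Since $D\xi$ is bounded on $K$, Lemma 1 gives $0\preceq D_\theta\Gamma\preceq C(I+J^*J/\mu)$ on $A$. Taking real determinants,

$$\det D_\theta\Gamma\le C\prod_{k=1}^n\bigl(1+s_k^2/\mu\bigr)^2. \tag{4}$$

For $\zeta\in A_\theta$, compactness gives $\|g\|\le C$, and (3) gives $\|J^*g\|\le C\mu$. In an orthonormal eigenbasis of $JJ^*$, the vector $g$ thus lies in a product $T$ of discs of radii $C\min\{1,\mu/s_k\}$, where $\mu/0=\infty$.

By Assumption 4 and the inverse function theorem, near any point of $U\times Z$ we can replace $2n$ coordinates of $\zeta$ by $g(u,\zeta)$, with a Jacobian bounded away from zero. Finitely many such neighborhoods cover the product of $U$ with the projection of $B$ to $Z$. Consequently,

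$$\operatorname{vol}(A_\theta)\le C\operatorname{vol}(T)\le C\prod_{k=1}^n\min\{1,\mu/s_k\}^2. \tag{5}$$

Finally, $(1+s^2/\mu)\min\{1,\mu/s\}\le1+s$ for all $s\ge0$. The product of the bounds (4) and (5) is therefore at most $C\prod_k(1+s_k)^2$, which is bounded on $K$. Integrating over $\theta\in S$ proves (2). ∎

Over the real numbers, the bound (4) fails. A local minimum can then be pinned to a fold of $F$ for an open set of losses and anchors (Example 1). Theorem 4 shows that a complex local minimum cannot be pinned in this way.

**Corollary 1.** *In the setting of Theorem 4, let Assumption 2 hold, and suppose that $g\ne0$ on $U\times Z$. Then*

$$\operatorname{vol}\{(c,\zeta)\in B:\ \mathcal S(c,\zeta,\mu)\cap K\ne\emptyset\}\longrightarrow0\qquad\text{as }\mu\to0 .$$

*Proof.* At the points in question, $\|g\|$ is bounded below by compactness, and $\|J^*g\|\le C\mu$ by (3). They therefore lie in $S_\mu=\{\theta\in K:\sigma_{\min}(J(\theta))\le C'\mu\}$. As $\mu\to0$, these sets decrease to $\{\theta\in K:\operatorname{rank}J(\theta)<n\}$. This set is null, because some $n\times n$ minor of $J$ is a nonzero holomorphic function on the connected set $\Theta$. Apply (2) with $S=S_\mu$. ∎

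## 4 Absence of the failure mode

Corollary 1 removes bad points from each fixed compact set. They might still survive by moving to infinity as $\mu\to0$. This is the form that the failure mode of Kawaguchi and Kaelbling (2020) takes under weight decay: a descent path to infinity becomes a distant local minimum. It does occur with real weights (Example 2). We now show that it does not occur with complex weights.

The facts (F1)–(F4) on semialgebraic sets, and Lemma 3, are given in Appendix A.

**Theorem 5.** *(No escape)* *Let Assumptions 3 and 4 hold, with $b$ as in Section 2.1. Let $\ell$, $Z$ and $U$ be semialgebraic. For almost every $(c,\zeta)$, there are $\mu_0>0$ and a compact set $K\subset\Theta$ such that $\mathcal S(c,\zeta,\mu)\subseteq K$ for all $\mu\in(0,\mu_0)$.*

*Proof.* For fixed $(c,\zeta,\mu)$, the function $E$ has finitely many critical values by (F4), and $\ell(\cdot,\zeta)$ is bounded on $U$. Hence $P$ is bounded on $\mathcal S(c,\zeta,\mu)$, and this set is compact. Let $\pi(c,\zeta,\mu)$ be the maximum of $P$ on it, with $\pi=0$ if it is empty.

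The function $\pi$ is semialgebraic, so it has a limit in $[0,\infty]$ as $\mu\to0$. It suffices to show that this limit is finite almost everywhere. Suppose otherwise. Then, by (F1), it is infinite on a nonempty open set of $(c,\zeta)$.

Fix a value of $c$ from this set, and drop it from the notation. By (F3), there are an open box $Z'\subset Z$, a number $\mu_1>0$, and a semialgebraic $C^1$ map $\theta(\zeta,\mu)$ on $Z'\times(0,\mu_1)$ such that

$$\theta(\zeta,\mu)\in\mathcal S(\zeta,\mu),\qquad P(\theta(\zeta,\mu))=\pi(\zeta,\mu)>0,\qquad\lim_{\mu\to0}\pi(\zeta,\mu)=\infty .$$

Put $u=F(\theta(\zeta,\mu))$, and let $e(\zeta,\mu)=\ell(u,\zeta)+\mu\pi$ be the value of $E$ along this family. Since $\nabla_\theta E=0$ there,

$$\partial_\mu e=\pi,\qquad\nabla_\zeta e=(\nabla_\zeta\ell)(u,\zeta). \tag{6}$$

Both right sides are $C^1$, so $e$ is $C^2$. Equality of its mixed derivatives gives

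$$\nabla_\zeta\pi=(D_\zeta g(u,\zeta))^\top\,\partial_\mu u. \tag{7}$$

By Lemma 3, we can fix $\zeta\in Z'$ such that $\|\nabla_\zeta\pi\|=O(\pi)$ as $\mu\to0$. Let $v=\partial_\mu\theta$, so that $\partial_\mu u=Jv$. By Assumption 4 and compactness of $U$, the matrix in (7) is injective with a uniform lower bound. Therefore

$$\|Jv\|=O(\pi). \tag{8}$$

By (F2), the curve $\mu\mapsto\xi(\theta(\zeta,\mu))$ has a Puiseux expansion with leading term $\xi_0\mu^{-\beta/2}$, where $\xi_0\ne0$. We have $\beta>0$ because $\pi\to\infty$. Since $e$ is bounded below, the first identity in (6) shows that $\pi$ is integrable at $\mu=0$. Hence

$$0<\beta<1,\qquad\mu\pi\to0. \tag{9}$$

Differentiating the expansion gives

$$-\partial_\mu\pi=(\beta+o(1))\frac{\pi}{\mu},\qquad4\mu\|D\xi\,v\|^2=(\beta^2+o(1))\frac{\pi}{\mu}. \tag{10}$$

Now differentiate the equation $\nabla_\theta E=0$ with respect to $\mu$. This gives $\nabla^2E\,v=-\nabla P$, and so $\nabla^2E[v,v]=-\partial_\mu\pi$. Substituting (8) and (10) into Lemma 1 yields

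$$(\beta+o(1))\frac{\pi}{\mu}\le O(\pi^2)+(\beta^2+o(1))\frac{\pi}{\mu}.$$

Multiply by $\mu/\pi$ and use $\mu\pi\to0$. We obtain $\beta\le\beta^2$, which contradicts (9). ∎

The argument has a geometric meaning. Along an escaping branch, the objective curves upward in the direction $v$ of escape. This curvature exceeds the total that is available to the pair of directions $v$ and $iv$. The objective must therefore curve downward along $iv$.

## 5 Application to elimination of local minima

Throughout this section, $\zeta=\Sigma$, the set $Z$ is the cone of positive definite operators, and $\ell(u,\Sigma)=\langle u-y,\Sigma(u-y)\rangle$. If $y\notin U$, then Assumption 4 holds and $g\neq0$ on $U\times Z$.

**Proof of Theorem 1.** Let $D\subset\Theta$ be a closed ball, with rational center and rational radius $R$, on which $F\ne y$. Let $D'$ be the concentric closed ball of radius $R/4$. Let $Z_D$ be the set of $\Sigma$ for which the minimum of $L_\Sigma$ over $D$ is attained in $D'$. If $L_\Sigma$ has a local minimum of positive value, then $\Sigma\in Z_D$ for one of these countably many balls. It suffices to prove that each $Z_D$ is null.

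Take $b=0$. Let $\Sigma\in Z_D$, with minimizer $\theta^*\in D'$, and let $c\in D'$. For every $\mu>0$ and every $\theta\in\partial D$,

$$E(\theta)\ge L_\Sigma(\theta^*)+\mu(3R/4)^2>L_\Sigma(\theta^*)+\mu(R/2)^2\ge E(\theta^*).$$

Thus $E$ has a local minimum in the interior of $D$, for every $\mu>0$ and every $(c,\Sigma)\in D'\times Z_D$. Corollary 1, with $K=D$ and $U=F(D)$, shows that $D'\times Z_D$ meets every compact $B$ in a null set. Hence $Z_D$ is null. ∎

For the remaining proofs, we first exclude stationary points with very large loss.

**Lemma 2.** *Let Assumption 3 hold, and fix $(c,\Sigma)$. There is $M<\infty$ such that $\|r(\theta)\|\le M$ at every stationary point of $E_\mu$, for all $\mu>0$.*

*Proof.* The set of $\theta$ such that $\nabla L_\Sigma=-\mu\nabla P$ for some $\mu>0$ is semialgebraic. Suppose that $L_\Sigma$ is unbounded on it. By (F1) and (F3), the set contains a $C^1$ curve $\theta(s)$, defined for all large $s$, with $L_\Sigma(\theta(s))=s$. Differentiating gives $1=-\mu(s)\frac{d}{ds}P(\theta(s))$ with $\mu(s)>0$. So $P$ decreases along the curve, and the curve stays in a compact subset of $\Theta$. This contradicts $L_\Sigma(\theta(s))\to\infty$. ∎

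**Proof of Theorem 2.** For positive integers $j,k$, put

$$U_j=\{u:1/j\le\|u-y\|\le j\},\qquad K_k=\{\theta\in\Theta:\|\theta\|^2+|b(\theta)|^2\le k\}.$$

Write $\mathcal S_j$ for the set $\mathcal S$ defined with $U=U_j$.

For fixed $(c,\Sigma)$, the set of $\mu$ with $\mathcal S_j(c,\Sigma,\mu)\cap K_k\ne\emptyset$ is a finite union of points and intervals. The intersection is therefore either nonempty for all small $\mu$ or empty for all small $\mu$. By Corollary 1 and Fatou's lemma, the first alternative holds only on a null set of $(c,\Sigma)$.

Discard these null sets for all $j,k$, together with the exceptional sets of Theorem 5 for all $U_j$. For each remaining $(c,\Sigma)$ and each $j$, Theorem 5 places $\mathcal S_j$ in a single $K_k$ for all small $\mu$. Hence $\mathcal S_j$ is empty for all small $\mu$. Choosing $j\ge\max\{M,\epsilon^{-1/2}\}$, with $M$ from Lemma 2, proves (i).

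For (ii), apply Lemma 4 of Appendix B to a sublevel set of $E_\mu$ that contains $\Theta_0$. This set is compact, and Lemma 4(a) keeps the iterates in it. Parts (b) and (c) of the lemma, together with (i), complete the proof. ∎

**Proof of Theorem 3.** Let $V$ be the set of limits of $F(\theta_k)$ along sequences with $(1+\|\theta_k\|)\,\sigma_{\min}(J(\theta_k))\to0$. This is the set of generalized critical values of $F$. Kurdyka, Orro and Simon (2000) proved that, for a complex polynomial map, it is a proper algebraic subset of $\mathbb C^n$.

Fix $y\notin V$, and fix $(c,\Sigma)$ as in Theorem 2. Write $\rho=\|\theta-c\|$ and $W=1+\lambda\rho^2$, with $\lambda\le1$.

*Step 1: a gradient inequality near zero loss.* Since $y\notin V$, there is $\delta>0$ such that $(1+\rho)\,\sigma_{\min}(J)\ge\delta$ whenever $\|r\|\le\delta$. We also have

$$\nabla L_\Sigma=2J^*\Sigma r,\qquad L_\Sigma\le\|r\|\|\Sigma r\|,\qquad(1+\rho)\|\nabla W\|\le3W .$$

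Let $s$ be the smallest eigenvalue of $\Sigma$, and put $\kappa=\delta\sqrt s$. Whenever $\|r\|\le\delta/3$,

$$\|\nabla\tilde L\|\ge\frac{W\|\Sigma r\|\,(2\delta-3\|r\|)}{1+\rho}\ge\frac{\kappa\sqrt{\tilde L}}{1+\rho}. \tag{11}$$

The constants $\delta$ and $\kappa$ do not depend on $\lambda$.

*Step 2: proof of (i).* Suppose that $\theta$ is a second-order stationary point of $\tilde L$ with $r\ne0$. By (11), $\|r\|>\delta/3$. Set $\mu=\lambda L_\Sigma(\theta)/W(\theta)>0$. Then $0=\nabla\tilde L=W\nabla E_\mu$ at $\theta$, and consequently

$$\nabla^2\tilde L=W\,\nabla^2E_\mu-2\lambda\mu\,\nabla P\,\nabla P^\top .$$

Thus $\theta$ is a second-order stationary point of $E_\mu$. Lemma 2 gives $\mu\le\lambda\|\Sigma\|M^2$. For sufficiently small $\lambda$, Theorem 2(i) with $\epsilon=(\delta/3)^2$ gives $\|r\|\le\delta/3$, a contradiction.

*Step 3: proof of (ii).* Let $H=\max_{\Theta_0}\tilde L$. Choose $R_0$ such that $\Theta_0\subseteq\{\rho\le R_0\}$, and such that $\tilde L\le H$ and $\rho\ge R_0$ together imply $\|r\|\le\delta/3$. Define $R_1$ by

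$$1+R_1=(2+R_0)\exp\bigl(4\sqrt H/\kappa\bigr).$$

Take $\eta$ as in Lemma 4 for the ball $\{\rho\le R_1\}$. Write $\rho_t$ and $\tilde L_t$ for the values at $\theta_t$.

We show by induction that $\rho_t\le R_1$. As long as this holds, steps have length at most one, and $\tilde L_t-\tilde L_{t+1}\ge\eta\|\nabla\tilde L(\theta_t)\|^2/2$. For a nonzero step with $\rho_t\ge R_0$, inequality (11) gives

$$\|\theta_{t+1}-\theta_t\|\le\frac{2(\tilde L_t-\tilde L_{t+1})}{\|\nabla\tilde L(\theta_t)\|}\le\frac4\kappa(1+\rho_t)\Bigl(\sqrt{\tilde L_t}-\sqrt{\tilde L_{t+1}}\Bigr).$$

Such a step increases $\log(1+\rho)$ by at most $\frac4\kappa\bigl(\sqrt{\tilde L_t}-\sqrt{\tilde L_{t+1}}\bigr)$. Every excursion above $R_0$ starts with $\rho\le R_0+1$, and these increments sum to at most $4\sqrt H/\kappa$. This closes the induction. Lemma 4(b) now gives convergence.

*Step 4: proof of (iii).* By Lemma 4(c) and statement (i), the limit has $r=0$ for almost every initial point. Then (11) applies for all large $t$, and

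$$\tilde L_{t+1}\le\Bigl(1-\frac{\eta\kappa^2}{2(1+R_1)^2}\Bigr)\tilde L_t .$$

Since $L\le\tilde L/s$ and $\|\theta_{t+1}-\theta_t\|^2\le2\eta\tilde L_t$, both the loss and the iterates converge geometrically. ∎

## 6 Examples

The first two examples show how the two kinds of real obstruction disappear. The next two show that neither random ingredient can simply be dropped. The last is an application outside neural networks.

**Example 1.** *(A finite local minimum)* Let $F(\theta)=\theta^3-3\theta$ and $y=3$. Over $\mathbb R$, the point $\theta=-1$ is a nondegenerate local minimum with $L=1$, so it survives small perturbations of the objective. Over $\mathbb C$, we have $L(-1+it)=(1-3t^2)^2+t^6$, and the point is a strict saddle.

**Example 2.** *(A descent path to infinity)* Let $F(a,w)=(a,aw)$ and $y=(1,1)$. Then

$$\min_aL(a,w)=1-\frac{2\operatorname{Re}w}{1+|w|^2}.$$

For real $w<-1$, this decreases to $1$ as $w\to-\infty$, although the optimal loss is $0$. Adding $\mu w^2$ creates a real local minimum at $w\sim-\mu^{-1/3}$. Its exponent is $\beta=2/3$, which violates the inequality $\beta\le\beta^2$ of Section 4. Accordingly, over $\mathbb C$, rotating $w$ at fixed modulus lowers the loss.

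**Example 3.** *(The anchor)* Let $F(\theta)=\theta^3$, $y=1$ and $c=0$. For every $\Sigma$ and every $\mu>0$, the origin is a strict local minimum of $E_\mu$ with $L=1$.

**Example 4.** *(The weighting)* Let $F(a,w)=(a,a^3w)$ and $y=(0,1)$. Assumption 2 holds, and $\inf L=0$. However, $L=1+|a|^2+O(|a|^3)$ locally uniformly in $w$, so every point $(0,w)$ is a bad local minimum of $L$. For these labels, $\Sigma=I$ belongs to the exceptional set of Theorem 1.

**Example 5.** *(Tensor decomposition)* Let $F(\theta)=\sum_{j=1}^N\alpha_j\otimes\beta_j\otimes\gamma_j$, where $N$ is the generic complex rank for the given tensor format. By the definition of generic rank, Assumption 2 holds. The proof of Theorem 3 applies to any polynomial map. Hence, for a generic tensor, gradient descent on $\tilde L$ converges from almost every initialization to an exact decomposition with the minimum number of terms, with $(c,\Sigma)$, $\lambda$ and $\eta$ chosen as in that theorem.

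## 7 Related work

Our starting point is the elimination theorem of Kawaguchi and Kaelbling (2020), which extended that of Liang et al. (2018). Their theorem allows arbitrary real networks and convex losses, and in those respects it is more general than ours. It gives no convergence guarantee, and its auxiliary objective need not have any local minimum. Sohl-Dickstein and Kawaguchi (2019) made explicit that such constructions move bad minima to infinity. Liang et al. (2019) obtained coercive objectives whose local minima have zero classification error. They use at least $m+1$ rectified quadratic neurons, and their theorems do not address degenerate saddles. Theorem 3 treats local minima, degenerate saddles and divergence together, at the smallest size that permits generic fitting.

For real networks, convergence of gradient methods is known in the kernel regime (Du et al., 2019; Allen-Zhu et al., 2019). Nearly optimal parameter counts are known there under distributional assumptions on the inputs (Montanari and Zhong, 2022; Bombari et al., 2022). Tsipory et al. (2026) use Langevin noise and large width to allow the weights to move far from initialization. The mean-field theorems of Chizat and Bach (2018) and Petit et al. (2026) assume that the infinite-width flow converges. Our results need no distributional assumption on the inputs, no condition on the scale of initialization, and no assumption of convergence. Unlike the kernel-regime results, they give no polynomial running time.

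The benefit of complex weights has been observed in special cases. Nitta (2013) showed that many critical points inherited from smaller networks are saddles in complex-valued networks. Liu (2021) used the minimum modulus principle to exclude spurious local minima in shallow complex networks with quadratic activation. For several outputs, holomorphy alone is not enough, as Example 4 shows. Homotopy methods for polynomial systems also exploit the fact that a generic complex path avoids singular values (Sommese and Wampler, 2005). They track a prescribed path by Newton steps, whereas our results concern the whole landscape and plain gradient descent.

Several ingredients of the proofs have precedents. Pairing the directions $v$ and $iv$ for the squared distance to a generic point is the idea of Andreotti and Frankel (1959). Applying the area formula where a Hessian is semidefinite follows the Alexandrov–Bakelman–Pucci method. Bhojanapalli et al. (2018) used random perturbations to control second-order stationary points in low-rank semidefinite programming, and Liang et al. (2019) used generic regularization coefficients. To our knowledge, the uniform estimate of Theorem 4, the growth obstruction of Theorem 5, and their consequences in Section 2 are new.

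## 8 Conclusion

We have shown that, with complex weights and a generic weighting of the squared loss, a holomorphic network that can fit generic labels has no bad local minima. For polynomial and rational networks, a small regularizer also removes degenerate saddles away from zero loss and prevents divergence. Gradient descent then succeeds from almost every initialization, at any depth and without surplus parameters.

Two questions remain open. The first is whether escape to infinity can be excluded for deep networks with transcendental activations. The second is which architectures and data distributions admit polynomial bounds on the regularization strength and the training time.

## Appendix A. Semialgebraic tools

We use the following standard facts (Bochnak et al., 1998; van den Dries, 1998).

**(F1)** Sets defined from semialgebraic sets by first-order formulas are semialgebraic. A semialgebraic set either has nonempty interior or is null. A semialgebraic family of nonempty sets admits a semialgebraic selection.

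**(F2)** A semialgebraic function on an interval $(0,\mu_1)$ has a convergent Puiseux expansion near $0$. Its exponents are rational, only finitely many are negative, and the expansion can be differentiated term by term.

**(F3)** A semialgebraic map of one variable is $C^1$ outside a finite set. Suppose that a semialgebraic map is defined at $(\zeta,\mu)$ for each $\zeta$ in a nonempty open set and all sufficiently small $\mu>0$, where the threshold may depend on $\zeta$. Then it is defined and $C^1$ on $Z'\times(0,\mu_1)$ for some open box $Z'$ in that set and some $\mu_1>0$. Both statements follow from $C^1$ cell decomposition.

**(F4)** A semialgebraic $C^1$ function on an open set has finitely many critical values.

The next lemma is a standard consequence. We include a proof because Theorem 5 depends on it.

**Lemma 3.** *Let $Z'$ be an open box, and let $\pi$ be a positive semialgebraic $C^1$ function on $Z'\times(0,\mu_1)$. There is $\zeta\in Z'$ such that $\|\nabla_\zeta\pi(\zeta,\mu)\|=O(\pi(\zeta,\mu))$ as $\mu\to0$.*

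*Proof.* By (F2), for each $\zeta$ there is a rational $\beta$ such that $\mu^\beta\pi(\zeta,\mu)$ has a finite positive limit. For fixed $\beta$, the set of such $\zeta$ is semialgebraic. Countably many of these sets cover $Z'$, so one of them contains an open box. Restrict to this box and put $\psi=\mu^\beta\pi$. It suffices to find $\zeta$ at which $\nabla_\zeta\psi$ stays bounded.

Suppose that there is none. By (F2), at each $\zeta$ some partial derivative $\partial_j\psi$ tends to $+\infty$ or to $-\infty$. By (F1), one index $j$ and one sign $\tau\in\{\pm1\}$ satisfy $\tau\,\partial_j\psi\to+\infty$ on a smaller box. Apply (F3) to the restriction of $\psi$ to $\{\tau\,\partial_j\psi>0\}$. After shrinking the box and $\mu_1$, we may assume that $\tau\,\partial_j\psi>0$ throughout.

For a segment from $\zeta$ to $\zeta+he_j$ in the box, with $h>0$, Fatou's lemma gives

$$\tau\bigl(\psi(\zeta+he_j,\mu)-\psi(\zeta,\mu)\bigr)=\int_0^h\tau\,\partial_j\psi(\zeta+se_j,\mu)\,ds\longrightarrow\infty .$$

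The left side has a finite limit, which is a contradiction. ∎

## Appendix B. Gradient descent on compact sets

**Lemma 4.** *Let $h$ be real analytic on an open set containing a compact set $K$. For every sufficiently small $\eta>0$:*

*(a) A gradient step from $\theta\in K$ stays in the domain of $h$, has length at most one, and decreases $h$ by at least $\eta\|\nabla h(\theta)\|^2/2$.*

*(b) Every gradient descent trajectory that stays in $K$ converges to a stationary point.*

*(c) The initial points of trajectories that stay in $K$ and converge to a strict saddle form a null set.*

*Proof.* The first two derivatives of $h$ are bounded on a compact neighborhood of $K$, so Taylor's theorem gives (a).

Part (a) is the descent condition of Absil et al. (2005). They prove that a bounded sequence satisfying it for an analytic function converges to a single point. That point is fixed by the gradient step, so it is stationary. This gives (b).

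For (c), we follow Lee et al. (2016) and Panageas and Piliouras (2017). For small $\eta$, the step map is a local diffeomorphism on a neighborhood of $K$. At a strict saddle, its derivative has an eigenvalue greater than one. By the center-stable manifold theorem, the saddle then has a neighborhood in which the points whose forward trajectories never leave it form a null set. Countably many such neighborhoods cover the strict saddles in $K$. A trajectory converging to one of these saddles eventually enters one of the corresponding null sets. Since preimages of null sets under local diffeomorphisms are null, (c) follows. ∎
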